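# A UNIVERSAL ADAPTIVE POLICY FOR CONTROLLED MARKOV PROCESSES: AVERAGE REWARD CRITERION

Claude

*Autonomous unpublished manuscript*

We consider controlled Markov processes with Borel state space, compact action sets and bounded rewards, whose data are continuous in the action and only measurable in the state. The model is unknown, and the rewards are observed as they are earned. One policy, independent of the model, is shown to be average optimal whenever purely random control satisfies a Doeblin condition and the probability of entering an absorbing set does not depend on the policy. For finite action sets, these two conditions are necessary and sufficient for optimality to be attainable for every reward function, uniformly over the past of the process. Under the Doeblin condition alone, our policy is optimal for all rewards whenever any learning policy is. Without that condition, no model-independent policy has this property.

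## 1. INTRODUCTION

This paper asks when a controlled Markov process (CMP) can be operated optimally, in the long-run average sense, by a controller who does not know the model. The adaptive policies of Kurano [16] and Mandl [18], and their extensions to Borel spaces by Hernández-Lerma [10], require a parametric family, a consistent estimator, and an ergodicity condition on all stationary policies. We dispense with the first two requirements and determine what must remain of the third. We keep the continuity and compactness assumptions of [10], and we suppose that the controller observes the rewards.

Two conditions are involved. Condition (D) is a Doeblin condition on a single Markov chain, the one obtained by choosing actions at random. Condition (N), "no traps", says that the probability of ever entering an absorbing set cannot be influenced. We construct a policy $\delta^*$, depending only on the state space and the action sets, and prove the following.

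1. Under (D) and (N), $\delta^*$ is optimal for every reward function. It is even *uniformly* optimal: the time it needs to approach the optimal average does not depend on how the process was run before it took over.
2. If the action set is finite, or the transition law is equicontinuous in the action, then (D) and (N) are necessary for uniform optimality with all rewards. This is so even for a controller who knows the model.
3. Suppose that (D) holds. If some policy that knows the transition law but must learn the rewards is optimal in the ordinary sense for all rewards, then so is $\delta^*$. Without (D), no model-independent policy has this property.
4. Both conditions hold whenever the optimality equation has a bounded solution for every reward function. They therefore hold in all the models treated in Sections 3–6 of [10].

The results are asymptotic. We give no rates, and outside (D) we do not characterize the models that admit learning in the ordinary sense.

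For finite models, learning is known to be possible under weak communication, with sharp regret bounds [2, 23]. The nonparametric results on general state spaces that we know of combine recurrence or bounded-bias hypotheses with a known system equation [8], or with continuity in the state [13, 19]. Ryabko and Hutter [20] give a recoverability condition that suffices for countable classes of environments. The aim of learning whenever learning is possible is due to Hanneke [9]. It was achieved in [3] for contextual bandits, where actions do not move the state. We know of no earlier characterization of this kind for Borel CMP's.

Several ingredients are borrowed. The policy $\delta^*$ applies the bandit algorithm of Auer et al. [1] to whole strategies, in the spirit of de Farias and Megiddo [7]. Random play serves as an approximate reset, as it does in Even-Dar et al. [6] for finite partially observed models. The necessity of (D) is a controlled counterpart of theorems of Horowitz [12] and Lotz [17] on linear operators. Other debts are noted where they occur.

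### Organization of the paper

Section 2 contains the model, the optimality criteria and the two conditions. Section 3 defines $\delta^*$. Section 4 states the main results, Theorem 4.1 and Corollary 4.2, and proves sufficiency. Necessity is proved in Section 5. Section 6 treats the optimality equation and parametric models, and Section 7 gives two counterexamples. An ergodic theorem used in Section 4 is proved in an appendix (Section 8).

### Terminology and notation

All sets and functions are Borel measurable. $M(X)$ is the space of bounded real functions on $X$, $1_E$ is the indicator of $E$, and $E^c$ is its complement. We write $\nu(u)$ for $\int u\,d\nu$. A kernel $P$ acts on functions as $Pu$ and on measures as $\nu P$.

## 2. PRELIMINARIES

### The control model

Let $X$ and $A$ be Borel spaces, let $A(x)\subset A$ be the set of actions admissible at $x$, and suppose that $\mathbb K=\{(x,a)\mid a\in A(x)\}$ is a Borel set. The transition law $q$ is a stochastic kernel on $X$ given $\mathbb K$. The following assumptions are in force throughout. They are Assumptions 2.3 of [10], with the rewards normalized.

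**2.1 Assumptions.**

(a) Each $A(x)$ is nonempty and compact.

(b) $qu(x,a):=\int u(y)\,q(dy\mid x,a)$ is continuous in $a$ for all $x\in X$ and $u\in M(X)$.

(c) The reward function belongs to the set $\mathcal R$ of functions $r:\mathbb K\to[0,1]$ that are continuous in $a$.

A *policy* may use the history of the process and its own independent randomization. For an initial law $\nu$, put
$$J_n(\delta,\nu):=\mathsf E^\delta_\nu\sum_{t<n}r(x_t,a_t),\qquad J(\delta,\nu):=\liminf_n J_n(\delta,\nu)/n .$$
A *learning policy* may also use the past rewards $r(x_s,a_s)$, $s<t$, but may not depend on $r$ in any other way. Once $r$ is fixed, it is an ordinary policy.

The optimal $n$-stage rewards $v_n(x):=\sup_\delta J_n(\delta,x)$ satisfy
$$v_0=0,\qquad v_n(x)=\max_{a\in A(x)}\{r(x,a)+qv_{n-1}(x,a)\},$$
and maxima of this type are attained by measurable selectors [11]. We write $v_n^r$ to show the dependence on $r$, and $v_n^E$ when $r(x,a)=1_E(x)$. We also fix measurable selectors $g_1,g_2,\dots$ such that $\{g_i(x)\}$ is dense in $A(x)$ for each $x$; see [15, Theorems 12.13 and 28.8].

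### The blind policy

Fix a stochastic kernel $\lambda(da\mid x)$ whose support is $A(x)$. When $A$ is finite we take the uniform distribution on $A(x)$. The *blind policy* draws each action from $\lambda$. Define
$$P(x,E):=\int q(E\mid x,a)\,\lambda(da\mid x),\qquad \bar P_n:=\frac1n\sum_{t<n}P^t,\qquad U:=\sum_{t\ge0}2^{-t-1}P^t,$$
and $Su(x):=\max_{a\in A(x)}qu(x,a)$. A set $C$ is *absorbing* if $q(C\mid x,a)=1$ whenever $x\in C$ and $a\in A(x)$.

**2.2 Lemma.** Let $u$ and $u_k$ take values in $[0,1]$.

(a) $q(\cdot\mid x,a)\ll P(x,\cdot)$, and $P^tu(x)=0$ implies $S^tu(x)=0$.

(b) $\mathsf E_x^\delta u(x_t)\le S^tu(x)$ for every $\delta$, and $n\bar P_n1_E\le v_n^E\le\sum_{t<n}S^t1_E$.

(c) If $u_k\downarrow u$, then $S^tu_k\downarrow S^tu$.

(d) If the sets $F_k$ decrease and $\nu U(F_k)\to0$, then $\nu(v_n^{F_k})\to0$ for each $n$.

(e) $E^\circ:=\{x\mid U(x,E)=1\}$ is an absorbing subset of $E$.

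*Proof.* If $P(x,E)=0$, the continuous function $q(E\mid x,\cdot)$ vanishes on the support of $\lambda(\cdot\mid x)$. This gives the first part of (a). The second part and (b) follow by induction on $t$. Part (c) follows from Dini's theorem on $A(x)$. For (d), apply (a) to the indicator of $\bigcap_kF_k$, and then use (b) and (c). Part (e) follows from (a) and the identity $U=\frac12I+\frac12PU$. □

The next assumption is used only to prove necessity.

**2.3 Assumption.** For every $\varepsilon>0$ there is an $L$ such that $q(E\mid x,a)\le L\,P(x,E)+\varepsilon$ for all $(x,a)\in\mathbb K$ and all $E$.

This holds if $A$ is finite, with $L=|A|$. It also holds if $A(x)=A$ is compact, $\lambda$ does not depend on $x$, and $q(\cdot\mid x,a)$ is continuous in $a$ in total variation, uniformly in $x$. To see this, average over a small ball around $a$.

Integration over level sets and induction show that, under 2.3, for all $t$ and $\varepsilon>0$ there is an $L$ with

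$$\textbf{2.4}\qquad S^tu\le L\,P^tu+\varepsilon\quad\text{whenever } 0\le u\le1 .$$

### Optimality criteria

A policy $\delta$ is *optimal from* $\nu$ if $J(\delta,\nu)\ge J(\sigma,\nu)$ for all policies $\sigma$.

A nonempty set $\Lambda$ of probability measures on $X$ is *invariant* if the law of $x_t$ belongs to $\Lambda$ for every $t$, every policy and every initial law in $\Lambda$. The main examples are the set $\Lambda_{\rm all}$ of all laws, and the set $\Lambda(\nu_0)$ of laws that can be reached from $\nu_0$ at some time under some policy.

**2.5 Definition.** For an invariant $\Lambda$, let
$$\underline j(r):=\liminf_n\ \inf_{\nu\in\Lambda}\nu(v_n^r)/n,\qquad \overline j(r):=\sup_{\nu\in\Lambda}\ \limsup_n\nu(v_n^r)/n .$$
A policy $\delta$ is *uniformly optimal on* $\Lambda$ if
$$\liminf_n\ \inf_{\nu\in\Lambda}J_n(\delta,\nu)/n\ \ge\ \overline j(r).$$

Always $\underline j\le\overline j$. A uniformly optimal policy forces equality, so that $\nu(v_n)/n$ converges, and such a policy is optimal from each $\nu\in\Lambda$. On $\Lambda(\nu_0)$ the definition says that $\delta$ can be switched on at any time, after any earlier management, and will come close to the optimal average within a delay independent of that past.

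### Ergodicity conditions

**2.6 Conditions** on $q$ and an invariant $\Lambda$.

**(D)** There is a probability $\psi$ on $X$ with the following property. For every $\varepsilon>0$ there are $m\ge1$ and $\eta>0$ such that $\nu\bar P_m(E)\le\varepsilon$ whenever $\nu\in\Lambda$ and $\psi(E)\le\eta$.

**(N)** For every absorbing set $C$, the probability $\mathsf P^\delta_\nu(x_t\in C\text{ for some }t)$ has the same value $p(C)$ for all policies $\delta$ and all $\nu\in\Lambda$.

**2.7 Examples.** (a) Condition (D) holds for every $\Lambda$ if $X$ is finite. More generally, it holds if $P$ satisfies Doeblin's classical hypothesis, since $\bar P_n(x,\cdot)$ then converges in variation, uniformly in $x$, to a mixture of finitely many fixed laws [5, Chapter V].

(b) Let $X=\{0,1,\dots\}$, with the three actions "stay", "go to $x+1$" and "go to $0$". Both conditions hold for $\Lambda_{\rm all}$. If staying at $x$ pays $x/(x+1)$ and moving pays nothing, no deterministic stationary policy is optimal.

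(c) Let $x_{t+1}=F(x_t,a_t)+\xi_t$ in $\mathbb R^d$, with $A$ finite and $F$ merely measurable. Suppose that $|F(x,a)|\le\beta|x|+b$ with $\beta<1$, and that the i.i.d. disturbances have a density and a finite mean. For large $c$, the laws with $\int|x|\,d\nu\le c$ form an invariant set. The corresponding laws $\nu P$ are uniformly absolutely continuous with respect to a Gaussian measure, so (D) holds. If the density is everywhere positive, (N) holds too.

(d) Let $x=(y,z)$, where $z$ ranges over a finite set and $y$ is an uncontrolled Markov chain, possibly deterministic, with an invariant law $\pi_Y$. Then (D) holds for the laws with $y$-marginal $\pi_Y$, because they are all dominated by one finite measure.

**2.8 Remark.** Take $\nu_i\in\Lambda$, integers $n_i\to\infty$ and a free ultrafilter, and let $\mu(u)$ be the limit of $\nu_i\bar P_{n_i}u$ along that ultrafilter, for $u\in M(X)$. We call $\mu$ a *limit mean* and write $\mu(E)$ for $\mu(1_E)$. It is a positive linear functional, in general only finitely additive on sets. Since $\nu_iP^t\in\Lambda$, it satisfies
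$$\mu(Pu)=\mu(u),\qquad \inf_{\nu\in\Lambda}\nu(u)\le\mu(u)\le\sup_{\nu\in\Lambda}\nu(u).$$

## 3. THE UNIVERSAL POLICY

Fix a countable algebra $\mathcal B_0$ that generates the Borel sets of $X$. A selector $f$ is *simple* if, on each cell of some finite partition of $X$ into sets of $\mathcal B_0$, it coincides with one of the $g_i$.

A *routine* is given by an integer $m\ge1$ and simple selectors $f_0,\dots,f_{N-1}$. It repeats the following cycle of $m+N$ steps: draw $\tau$ uniformly from $\{0,\dots,m-1\}$, play blindly for $\tau$ steps, use $f_0,\dots,f_{N-1}$ in turn, and play blindly for $m-\tau$ steps. There are countably many routines, which we list as $e_1,e_2,\dots$.

**3.1 Definition.** The learning policy $\delta^*$ runs in epochs $k=2,3,\dots$. Epoch $k$ has $k^6$ rounds of $k$ steps each. In round $s$ of this epoch, let $w_s$ be the probability vector on $\{1,\dots,k\}$ with
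$$w_s(i)\ \text{ proportional to }\ \exp\Big(k^{-5}\sum_{s'<s}\hat y_{s'}(i)\Big).$$
Draw an index $I_s$ with probabilities $p_s(i):=(1-k^{-1})w_s(i)+k^{-2}$, and run $e_{I_s}$, started afresh, during the round. With $y_s$ the average reward observed in the round, set
$$\hat y_s(i):=y_s\,1\{I_s=i\}/p_s(i).$$

Neither $q$ nor $r$ enters this definition. The scheme is recursive, and it estimates no transition probabilities.

**3.2 Lemma.** For every law $\kappa$, every $N$ and every $\theta>0$, there are simple selectors $\mathbf f=(f_0,\dots,f_{N-1})$ with $J_N(\mathbf f,\kappa)\ge\kappa(v_N)-\theta$.

*Proof.* We use induction on $N$, the case $N=0$ being trivial. Let $Q:=r+qv_{N-1}$. Then $\max_{i\le l}Q(x,g_i(x))\uparrow v_N(x)$ as $l\to\infty$. Hence some selector $f$, made of finitely many $g_i$ on Borel cells, satisfies $\int Q(x,f(x))\,\kappa(dx)>\kappa(v_N)-\theta/2$. Approximating the cells in $\kappa$-measure by sets of $\mathcal B_0$ gives a simple $f_0$ with the same property. Now apply the induction hypothesis, with $\theta/2$, to the resulting law of $x_1$. □

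**3.3 Lemma.** Let $\Lambda$ be invariant, let $e_i$ be a routine, and put $\rho:=\liminf_n\inf_{\nu\in\Lambda}J_n(e_i,\nu)/n$. Then
$$\liminf_n\ \inf_{\nu\in\Lambda}J_n(\delta^*,\nu)/n\ge\rho .$$
If $\Lambda=\Lambda_{\rm all}$, then also $\liminf_n n^{-1}\sum_{t<n}r(x_t,a_t)\ge\rho$ a.s. under $\delta^*$.

*Proof.* Consider an epoch $k\ge i$. Since $0\le\hat y_s(l)\le k^2$, Hoeffding's lemma gives
$$\log\sum_lw_s(l)\exp\big(k^{-5}\hat y_s(l)\big)\le k^{-5}\sum_lw_s(l)\hat y_s(l)+k^{-6}/8 .$$
The left sides telescope, and their sum over $s$ is at least $k^{-5}\sum_s\hat y_s(i)-\log k$. Moreover $\sum_lw_s(l)\hat y_s(l)\le y_s/(1-k^{-1})$. The average reward $Y_k$ of the epoch therefore satisfies

$$\textbf{3.4}\qquad Y_k\ge(1-k^{-1})\Big[k^{-6}\sum_s\hat y_s(i)-\frac{1+\log k}{k}\Big].$$

Let $z_s$ be the state at the start of round $s$. Given the past, $\hat y_s(i)$ has mean $J_k(e_i,z_s)/k$, and the law of $z_s$ belongs to $\Lambda$. Thus $\mathsf E\,Y_k\ge\rho-o(1)$, uniformly in $\nu\in\Lambda$. The length $k^7$ of an epoch is negligible compared with the total length of the earlier ones, so the first assertion follows.

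The difference between $k^{-6}\sum_s\hat y_s(i)$ and $k^{-6}\sum_sJ_k(e_i,z_s)/k$ is an average of martingale differences. Its second moment is at most $k^{-2}$, so it tends to zero a.s. If $\Lambda=\Lambda_{\rm all}$, then $J_k(e_i,z)/k\ge\rho-o(1)$ uniformly in $z$, and 3.4 gives the second assertion. □

## 4. EXISTENCE OF OPTIMAL LEARNING POLICIES

**4.1 Theorem.** Under Assumptions 2.1, let $\Lambda$ be invariant and consider the following statements.

(i) Conditions (D) and (N) hold.

(ii) $\delta^*$ is uniformly optimal on $\Lambda$ for every $r\in\mathcal R$.

(iii) Some learning policy, which may depend on $q$ and $\Lambda$, is uniformly optimal on $\Lambda$ for every $r\in\mathcal R$.

(iv) $\underline j(1_E)=\overline j(1_E)$ for every Borel set $E\subset X$.

Then (i) ⇒ (ii) ⇒ (iii) ⇒ (iv). Under Assumption 2.3, and in particular if $A$ is finite, all four statements are equivalent.

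If (i) holds with $\Lambda=\Lambda_{\rm all}$, then in addition $\liminf_n n^{-1}\sum_{t<n}r(x_t,a_t)\ge\overline j(r)$ a.s. under $\delta^*$, for every $r\in\mathcal R$ and every initial state.

Statement (iv) does not mention learning. A controller who knows both $q$ and $r$ already needs it in order to be uniformly optimal. Thus, under 2.3, if the informed controller can be uniformly optimal for each reward, then $\delta^*$ is uniformly optimal for all of them.

Under (D), the result extends to ordinary optimality.

**4.2 Corollary.** Under Assumptions 2.1, suppose that (D) holds for $\Lambda(\nu_0)$. The following are equivalent.

(a) Some learning policy, which may depend on $q$ and $\nu_0$, is optimal from $\nu_0$ for every $r\in\mathcal R$.

(b) Condition (N) holds for $\Lambda(\nu_0)$.

(c) $\delta^*$ is optimal from $\nu_0$ for every $r\in\mathcal R$.

*Proof.* Theorem 4.1 gives (b) ⇒ (c), and (c) ⇒ (a) is trivial.

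Let $\delta$ be as in (a), let $C$ be absorbing, and put $r_\pm:=\frac12\pm\frac121_C$. Until $C$ is entered, $\delta$ observes the same rewards under $r_+$ and $r_-$. It therefore enters $C$ with the same probability $p$ in both cases, and earns the averages $(1\pm p)/2$. A policy that enters $C$ with probability $p'$ earns $(1\pm p')/2$. Optimality for both rewards gives $p'=p$. A policy started from a law in $\Lambda(\nu_0)$ is the continuation of a policy started from $\nu_0$, so (N) follows. □

Sufficiency in Theorem 4.1 rests on the following ergodic theorem, proved in Section 8.

**4.3 Theorem.** Under Assumptions 2.1, suppose that (D) and (N) hold for an invariant $\Lambda$. Then:

(a) There is a $P$-invariant probability $\pi$ such that $\sup_{\nu\in\Lambda}|\nu\bar P_nu-\pi(u)|\to0$ for each $u\in M(X)$.

(b) For every $\varepsilon>0$ there are $m\ge1$ and $\eta>0$ such that $\nu\bar P_mu\le\varepsilon$ whenever $\nu\in\Lambda$, $0\le u\le1$ and $\pi(u)\le\eta$.

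(c) $\underline j(r)=\overline j(r)$ for every $r\in\mathcal R$.

*Proof of Theorem 4.1, first part.* Assume (i). Fix $r$ and $\varepsilon>0$, let $j^*$ be the common value in 4.3(c), and take $m,\eta$ from 4.3(b). Choose $N\ge m/\varepsilon$ such that $\nu(v_N)\ge N(j^*-\varepsilon)$ for all $\nu\in\Lambda$. By Lemma 3.2 there are simple selectors $\mathbf f$ such that
$$u:=\big(v_N-J_N(\mathbf f,\cdot)\big)/N$$
satisfies $\pi(u)\le\eta$. Note that $0\le u\le1$.

Let $e$ be the routine given by $m$ and $\mathbf f$. A cycle of $e$ that starts from $\nu\in\Lambda$ has expected reward at least
$$\nu\bar P_mv_N-N\,\nu\bar P_mu\ \ge\ N(j^*-2\varepsilon).$$
Every cycle starts from a law in $\Lambda$ and lasts $N+m$ steps. Hence
$$\liminf_n\inf_{\nu\in\Lambda} J_n(e,\nu)/n\ge j^*-3\varepsilon.$$
Since $\varepsilon$ is arbitrary, Lemma 3.3 gives (ii) and the almost sure assertion.

The implication (ii) ⇒ (iii) is trivial, and (iii) ⇒ (iv) follows from $J_n(\delta,\nu)\le\nu(v_n)$. □

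## 5. NECESSITY OF THE CONDITIONS

We now prove (iv) ⇒ (i). Condition (N) is the easier half.

**5.1 Lemma.** Statement 4.1(iv) implies (N).

*Proof.* Let $C$ be absorbing, and let $p$ and $p'$ be the probabilities of entering it for two pairs $(\delta,\nu)$ and $(\delta',\nu')$. Take $r=1_{C^c}$. The second pair shows that $\overline j(r)\ge1-p'$. Since $v_n=0$ on $C$ and the law of $x_t$ lies in $\Lambda$, the first pair shows that
$$\underline j(r)\le\mathsf P^\delta_\nu(x_t\notin C)\to1-p .$$
Thus $p\le p'$, and equality follows by symmetry. □

For (D) we use a sliding hump argument, as in the Vitali–Hahn–Saks theorem. If part of the mass must escape under every policy, a reward placed on alternate layers makes the values oscillate.

**5.2 Lemma.** Suppose that $c_n(E):=\nu_0(v_n^E)/n$ has a limit $j(E)$ for every $E$. If the sets $F_k$ decrease and $\nu_0U(F_k)\to0$, then $j(F_k^c)\to1$.

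*Proof.* Put $B_k:=F_k^c$ and $\beta_n:=\nu_0\bar P_n$. The set functions $c_n$ are monotone and subadditive. By Lemma 2.2, $\beta_n\le c_n$, and $c_n(F_k)\to0$ as $k\to\infty$.

Suppose that $j(B_k)\le1-4\theta$ for all $k$, where $\theta>0$. Take an infinite set $\mathcal N$ of integers along which $\beta_n(B_k)$ converges for each $k$. The limits increase with $k$. After discarding finitely many $B_k$, we may therefore assume that $\lim_{n\in\mathcal N}\beta_n(B_k\setminus B_1)<\theta$ for all $k$.

Starting from $k_1=1$, choose successively

- $n_i\ge i$ with $c_{n_i}(B_{k_i})\le1-3\theta$;
- $l_i>k_i$ with $c_{n_i}(F_{l_i})\le\theta/2$;
- $n_i'\ge i$ with $\beta_{n_i'}(B_{l_i}\setminus B_1)\le\theta$;
- $k_{i+1}>l_i$ with $\beta_{n_i'}(F_{k_{i+1}})\le\theta$.

Let $E$ be the complement of $\bigcup_i(B_{l_i}\setminus B_{k_i})$. For each $i$,
$$E\subset B_{k_i}\cup F_{l_i},\qquad E^c\subset(B_{l_i}\setminus B_1)\cup F_{k_{i+1}} .$$
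Hence $c_{n_i}(E)\le1-5\theta/2$, whereas $c_{n_i'}(E)\ge\beta_{n_i'}(E)\ge1-2\theta$. This contradicts the convergence of $c_n(E)$. □

*Proof of Theorem 4.1, second part.* Assume (iv) and 2.3, and write $j(E)$ for the common value in (iv). Fix $\nu_0\in\Lambda$ and put $\psi:=\nu_0U$. Then $\psi P\le2\psi$, and $\nu_0(v_n^E)/n\to j(E)$ for every $E$.

If (D) fails, there are $\varepsilon>0$, laws $\nu_m\in\Lambda$ and sets $E_m$ with

$$\textbf{5.3}\qquad \psi(E_m)\le2^{-m},\qquad \nu_m\bar P_m(E_m)>\varepsilon\qquad\text{for all } m\ge1 .$$

Let $\mu$ be a limit mean of the sequence $\nu_m\bar P_m$, and define
$$\omega(\eta):=\sup\{\mu(F)\mid\psi(F)\le\eta\},\qquad c:=\lim_{\eta\downarrow0}\omega(\eta).$$
The sets $\bigcup_{m\ge k}E_m$ show that $c\ge\varepsilon$. Choose $F_i'$ with $\psi(F_i')\le2^{-i}$ and $\mu(F_i')\ge c-1/i$, and put $F_k:=\bigcup_{i\ge k}F_i'$. These sets decrease, $\psi(F_k)\to0$, and $\mu(F_k)\downarrow c$.

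In the manner of Yosida and Hewitt [22], split $\mu$ into two positive functionals,
$$\mu_s(u):=\lim_k\mu(u1_{F_k}),\qquad\mu_a:=\mu-\mu_s,$$
of total masses $c$ and $1-c$. If $\psi(G)\le\eta$, then
$$\mu_a(G)=\lim_k[\mu(G\cup F_k)-\mu(F_k)]\le\omega(2\eta)-c .$$
By Markov's inequality, it follows that $\mu_a(u_k)\to0$ whenever $0\le u_k\le1$ and $\psi(u_k)\to0$. This applies to $u_k=P^t1_{F_k}$ for fixed $t$. Since $\mu$ is invariant,
$$\mu_s(P^t1_{F_k})=\mu(F_k)-\mu_a(P^t1_{F_k})\to c\qquad\text{as }k\to\infty .$$
The left side is nonincreasing in $k$ and at most $c$, so it equals $c$ for every $k$. In other words, $\mu_s(P^t1_{F_k^c})=0$ for all $t$ and $k$.

By 2.4 we also have $\mu_s(S^t1_{F_k^c})=0$. Lemma 2.2(b) and Remark 2.8 now give
$$\inf_{\nu\in\Lambda}\nu\big(v_n^{F_k^c}\big)\le\mu\big(v_n^{F_k^c}\big)=\mu_a\big(v_n^{F_k^c}\big)\le n(1-c).$$
Thus $j(F_k^c)\le1-c$ for all $k$, contrary to Lemma 5.2. This proves (D), and (N) was proved in Lemma 5.1. □

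## 6. THE OPTIMALITY EQUATION AND PARAMETRIC MODELS

The approach of [10] starts from a constant $j(r)$ and a function $h\in M(X)$ such that

$$\text{(OE)}\qquad j(r)+h(x)=\max_{a\in A(x)}\{r(x,a)+qh(x,a)\},\qquad x\in X .$$

For denumerable chains, Cavazos-Cadena [4] showed that solvability of (OE) for all rewards entails recurrence properties. We show that on Borel spaces it already makes adaptive control possible. Assumption 2.3 is not needed here.

**6.1 Theorem.** Under Assumptions 2.1, suppose that (OE) has a bounded solution for every $r\in\mathcal R$ that depends on the state only. Then (D) and (N) hold for $\Lambda_{\rm all}$. Consequently $\delta^*$ is uniformly optimal on $\Lambda_{\rm all}$ for every $r\in\mathcal R$.

*Proof.* All rewards in this proof depend on the state only. Iteration of (OE) gives

$$\textbf{6.2}\qquad \sup_{n,x}|v_n^r(x)-nj(r)|<\infty .$$

Thus 4.1(iv) holds, and (N) follows from Lemma 5.1. Being the limit of $v_n^r(x)/n$, the functional $j$ is monotone, convex and nonexpansive in the supremum norm, with $j(0)=0$.

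Suppose that (D) fails. Fix $z\in X$, apply 5.3 with $\psi=U(z,\cdot)$, and put $F_k:=\bigcup_{m\ge k}E_m$. By 6.2 and Lemma 2.2(b), $j(1_{F_k})\ge\varepsilon$ for all $k$. By Lemma 2.2(d), $v_n^{F_k}(z)\to0$ as $k\to\infty$, for each $n$. We construct a reward that violates 6.2, using the device in the proof of Simons' inequality [21].

Let $s_0=0$, $n_0=1$ and $k_0=0$. Given $s_{i-1}$, put
$$b_i:=\inf_kj\big(s_{i-1}+2^{1-i}1_{F_k}\big).$$
Choose $k_i>k_{i-1}$ so large that
$$j\big(s_{i-1}+2^{1-i}1_{F_{k_i}}\big)\le b_i+4^{-i}\varepsilon\qquad\text{and}\qquad v_{n_{i-1}}^{F_{k_i}}(z)\le1 .$$
Set $s_i:=s_{i-1}+2^{-i}1_{F_{k_i}}$, and choose $n_i\ge4^i$ with $v_{n_i}^{s_i}(z)\le n_i\big(j(s_i)+2^{-i-2}\varepsilon\big)$. Finally let $r:=\lim_is_i$, which takes values in $[0,1]$.

For $l\ge i$ we have $r\ge s_{i-1}+(2^{1-i}-2^{-l})1_{F_{k_l}}$. Hence $j(r)\ge b_i$ for all $i$, and in particular $j(r)\ge b_1\ge\varepsilon$. Since $s_i$ is the midpoint of $s_{i-1}$ and $s_{i-1}+2^{1-i}1_{F_{k_i}}$, convexity gives
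$$2j(s_i)\le j(s_{i-1})+j(r)+4^{-i}\varepsilon .$$
For $d_i:=j(r)-j(s_i)$ this reads $2^id_i\ge2^{i-1}d_{i-1}-2^{-i-1}\varepsilon$. As $d_0\ge\varepsilon$, we obtain $d_i\ge2^{-i-1}\varepsilon$.

Now $r\le s_i+1_{F_{k_{i+1}}}$, and so
$$v_{n_i}^r(z)\le v_{n_i}^{s_i}(z)+1\le n_ij(r)-2^{i-2}\varepsilon+1 .$$
This contradicts 6.2. □

**6.3 Corollary.** Let $(X,A,q(\theta),r(\theta))$, $\theta\in\Theta$, be any family of models satisfying Assumptions 2.1 with the same action sets. Suppose that for each $\theta$, in total variation norm,
$$\sup_{k,k'\in\mathbb K}\|q(\cdot\mid k,\theta)-q(\cdot\mid k',\theta)\|<2 .$$
Then $\delta^*$ is uniformly optimal on $\Lambda_{\rm all}$ in every $\theta$-model.

*Proof.* Under this condition the operator on the right side of (OE) is a contraction in the span seminorm, for every reward [10, Theorem 3.9(a)]. By Banach's theorem, (OE) has a bounded solution, and Theorem 6.1 applies. □

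In comparison with Theorems 6.4 and 6.8 of [10], no estimator, continuity in $\theta$ or summability of errors is required. In exchange, the rewards must be observed, which is automatic when $r$ does not depend on $\theta$.

## 7. COUNTEREXAMPLES

We first show that (D) cannot be deleted from Corollary 4.2, whichever policy is put in the place of $\delta^*$.

**7.1 Theorem.** There is a family $\{q_b\}$ of deterministic transition laws, with countably many states and two actions, such that:

(a) For each $b$, some learning policy is optimal from every state for every $r\in\mathcal R$.

(b) For every learning policy $\delta$ there are $b$, $r$ and $x$ with $J(\delta,x)\le1/2$ and $\sup_\sigma J(\sigma,x)=1$.

*Proof.* Let $\ell_i:=\lceil2\log_2(2i)\rceil$. The states are $0$ and the pairs $(i,l)$ with $i\ge1$ and $1\le l\le\ell_i$. The actions are $0$ and $1$, and $b$ assigns a bit $b(i,l)$ to each pair.

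At the state $0$, one action stays and the other leads to $(1,1)$. At $(i,l)$, the action $b(i,l)$ leads to $(i,l+1)$, or to $0$ if $l=\ell_i$. The other action leads to $(i+1,1)$. All states communicate, so (N) holds.

(a) List the closed walks from $0$ as $W_1,W_2,\dots$, and let $j$ be the supremum of their mean rewards. An $n$-step walk from a fixed state $x$ can be completed to a closed walk from $0$ by adding $O(\log n)$ steps. Hence $\limsup_nv_n(x)/n\le j$.

The learning policy first goes to $0$. At stage $k$ it traverses $W_k$ once. It then repeats the best of $W_1,\dots,W_k$ until the elapsed time exceeds $k$ times the total length of $W_1,\dots,W_{k+1}$. Trial walks and the unfinished walk occupy a vanishing fraction of the time, and the means of the repeated walks tend to $j$. The average reward therefore tends to $j$.

(b) Take $r=1_{\{0\}}$ and $x=(1,1)$, for which the optimal average is $1$. Let the bits be independent and fair. Before $0$ is reached no state is visited twice, so each action agrees with the current bit with conditional probability $1/2$. The probability of ever reaching $0$ is thus at most
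$$\sum_i2^{-\ell_i}\le\sum_i(2i)^{-2}<1/2 .$$
The same bound must hold for at least one $b$. □

**7.2 Example.** Assumption 2.3 cannot be deleted from the equivalence in Theorem 4.1. Let $X=\{0,1,\dots\}$, where from $0$ one may stay or go to $1$. Give the state $i\ge1$ a set of $4i^2$ actions. One of them, $b(i)$, leads to $0$, and the others lead to $i+1$. A controller who knows $b$ reaches $0$ in one step, so the policy of 7.1(a) is uniformly optimal on $\Lambda_{\rm all}$ for every reward. With the $b(i)$ independent and uniform, the proof of 7.1(b) applies unchanged. Hence no single policy is optimal for all $b$.

## 8. APPENDIX: Proof of Theorem 4.3

**(a)** Let $\mu$ be a limit mean, and let $\varepsilon,m,\eta$ be as in (D). If $\psi(E)\le\eta$, Remark 2.8 gives $\mu(E)=\mu(\bar P_m1_E)\le\varepsilon$. Hence $\mu$ is countably additive, and so it is a $P$-invariant probability.

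Let $\mu'$ be another limit mean, and put $\rho:=\mu'-\mu$ and $\bar\mu:=\mu+\mu'$. The positive part of $\rho$ satisfies $\rho^+P\ge\rho^+$, and equality holds because the total masses agree. Let $E:=\{d\rho/d\bar\mu>0\}$. Invariance of $\rho^+$ gives $P(x,E)=1$ for $\bar\mu$-almost all $x\in E$. Invariance of $\bar\mu$ then gives $P1_E=1_E$, and hence $U1_E=1_E$, $\bar\mu$-almost everywhere.

The disjoint absorbing sets $C:=E^\circ$ and $C':=(E^c)^\circ$ therefore agree with $E$ and $E^c$ up to $\bar\mu$-null sets. Every $\nu\in\Lambda$ satisfies $\nu(C)\le p(C)$ and $\nu(C')\le p(C')$. By Remark 2.8,
$$\mu'(E)+\mu(E^c)\le p(C)+p(C')\le1 .$$
Thus $\rho^+(X)=\rho(E)\le0$, and $\mu=\mu'$.

So there is only one limit mean, $\pi$. If the convergence in (a) failed for some $u$, a sequence witnessing the failure would produce a different one.

**(b)** Otherwise there are $\varepsilon>0$, laws $\nu_m\in\Lambda$ and functions $0\le u_m\le1$ with $\pi(u_m)\le2^{-m}$ and $\nu_m\bar P_mu_m>\varepsilon$ for all $m$. For large $k$, the function $u:=\sup_{m\ge k}u_m$ has $\pi(u)<\varepsilon$. This contradicts (a).

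**(c)** Fix $r$. We identify the value, and then prove an upper and a lower bound.

*Step 1. The value.* Let $g:=\limsup_nv_n/n$, and let $\hat g(x)$ be the essential supremum of $g$ with respect to $U(x,\cdot)$. The function $\hat g$ is measurable, because $\hat g(x)>c$ if and only if $U(x,\{g>c\})>0$. From $U=\frac12I+\frac12PU$ we see that $\hat g\ge g$, and that $\hat g(y)\le\hat g(x)$ for $P(x,\cdot)$-almost all $y$.

Thus $P\hat g\le\hat g$, with equality $\pi$-almost everywhere by invariance. The set $X_0:=\{P\hat g=\hat g\}^\circ$ is absorbing, and $\pi(X_0)=1$. By Lemma 2.2(a), under any policy $\hat g(x_t)$ stays constant a.s. once $X_0$ has been entered. Put
$$\gamma:=\hat g\,1_{X_0},\qquad j^*:=\pi(\gamma).$$
Since $P\gamma\ge\gamma$, part (a) gives $\nu(\gamma)\le j^*$ for all $\nu\in\Lambda$.

*Step 2. The bound $\overline j(r)\le j^*$.* Fix $\nu\in\Lambda$. By (a), the blind policy enters $X_0$ a.s., and by (N) so does every policy. The functions $S^t1_{X_0^c}$ decrease to a function $u\le1_{X_0^c}$, and $Su=u$ by Lemma 2.2(c). If the stationary policy $f$ attains the maximum in $Su$, then
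$$\nu(u)=\mathsf E^f_\nu u(x_t)\le\mathsf P^f_\nu(x_t\notin X_0)\to0 .$$
Hence $\nu(S^t1_{X_0^c})\to0$.

The functions $w_n:=1_{X_0}\sup_{l\ge n}(v_l/l-\gamma)^+$ decrease to zero, and $v_n/n\le\gamma+w_n+1_{X_0^c}$. Since the law of $x_t$ always lies in $\Lambda$,
$$\nu(v_{t+n})\le t+\sup_\delta\mathsf E^\delta_\nu v_n(x_t)\le t+n\big[j^*+\nu(S^tw_n)+\nu(S^t1_{X_0^c})\big].$$
Divide by $n$ and let $n\to\infty$, using Lemma 2.2(c). Then let $t\to\infty$.

*Step 3. Blind play finds good states.* Fix $\varepsilon>0$, take $m,\eta$ from (b), and let $G:=\{x\in X_0\mid g(x)>\gamma(x)-\varepsilon\}$. By the definition of $\hat g$ and its constancy along paths in $X_0$, we have $U(x,G)>0$ for every $x\in X_0$.

Let $h(x)$ be the probability that the blind chain started at $x$ never visits $G$. Then $h\le Ph$, so $h=Ph$ $\pi$-almost everywhere. For the blind chain started from $\pi$,
$$\mathsf E\,[h(x_1)-h(x_0)]^2=2\pi(h^2)-2\pi(h\,Ph)=0 .$$
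Thus $h(x_t)$ is a.s. constant in $t$. Since $h=0$ on $G$, and $G$ can be reached from each point of $X_0$, we get $\pi(h)=0$.

Choose $M$ such that the blind chain started from $\pi$ avoids $G$ at all times $t<M$ with probability at most $\eta/2$. Put $b:=m+M$. For $x\in G$, let $N(x)$ be the least $n\ge b/\varepsilon$ with
$$v_n(x)>n(\gamma(x)-\varepsilon).$$
Let $G':=\{x\in G\mid N(x)\le K\}$, with $K$ so large that $\pi(G\setminus G')\le\eta/(2M)$.

Write $u_n(x)$ for the probability that the blind chain started at $x$ avoids $G'$ at all times $t<n$. Then $\pi(u_M)\le\eta$, and $u_b\le P^su_M$ for each $s<m$. By (b),

$$\textbf{8.1}\qquad \nu(u_b)\le\nu\bar P_mu_M\le\varepsilon\qquad\text{for all }\nu\in\Lambda .$$

*Step 4. The bound $\underline j(r)\ge j^*$.* We cover the time axis by good intervals, as Katznelson and Weiss [14] do in their proof of the ergodic theorem. Let $\sigma$ alternate between searches and plans. A *search*, possibly empty, plays blindly until the state is in $G'$. A *plan* starts at such a state $x$ and follows an optimal $N(x)$-stage policy. Fix $\nu\in\Lambda$ and a horizon $n$.

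Plans last at least $b/\varepsilon$ steps. Hence at most $b+\varepsilon n$ times $t<n$ lie among the first $b$ steps of a search. A given time $t$ lies later in a search with probability at most $\mathsf E^\sigma_\nu u_b(x_{t-b})$, which is at most $\varepsilon$ by 8.1. The expected number of search steps before time $n$ is therefore at most $b+2\varepsilon n$.

A plan started at $x$ has conditional expected reward at least $N(x)(\gamma(x)-\varepsilon)$, and $\gamma(x_t)=\gamma(x)$ throughout the plan. Plans started before time $n$ end by time $n+K$. It follows that
$$\nu(v_{n+K})\ge J_{n+K}(\sigma,\nu)\ge\sum_{t<n}\mathsf E_\nu^\sigma\gamma(x_t)-(b+2\varepsilon n)-\varepsilon(n+K).$$

Finally, $\sigma$ agrees with the blind policy until $G'\subset X_0$ is first entered, and afterwards $\gamma(x_t)$ is constant under both policies. The sum above therefore equals $n\,\nu\bar P_n\gamma$. By (a), $\nu\bar P_n\gamma\to j^*$ uniformly in $\nu\in\Lambda$. Hence $\underline j(r)\ge j^*-3\varepsilon$. Since $\varepsilon$ is arbitrary, this and Step 2 prove (c). □
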